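# Exact minimax risk for the diffusion coefficient of a heavy-tailed ergodic diffusion on the real line

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\sigma^2$ on the real line, in squared $\mathbb L^2(\pi)$ loss, for a stationary diffusion with invariant law $\pi$ under the balance condition $xb(x)/\sigma^2(x)\to-d$ of Ella-Mintsa (2026). The drift satisfies Osgood's condition, $\sigma$ is $1/2$-Hölder at small scales, and $\sigma(x)/(1+x^2)^{\nu/2}\in[\sigma_-,\sigma_+]$, with $0\le\nu\le1$ and $d>\nu+1/2$. Suppose that $T=n\Delta\to\infty$ and that sampling is fast, for instance that $n\Delta^2$ is at most a power of $\log n$. We show that the minimax risk is asymptotically $(\sigma_+-\sigma_-)^2\psi_T$, where $\psi_T=T^{-(2d-2\nu-1)/(2d+1)+o(1)}$ is an explicit weighted mass of the region that the path does not visit. For $\nu=1$, the constant is sharp in the limit of large Hölder constants. The lower bound holds for $C^\infty$ coefficients and continuous observation. For $\nu\in\{0,1\}$ and $d>5/2$, a data-driven estimator meets the upper bound at each fixed model. On the real line, the Hermite estimators of Ella-Mintsa (2026) are polynomially slower at every model, and the smoothness classes behind their announced rates contain no admissible coefficient.

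## 1 Introduction

Let $X$ be a stationary real-valued solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0, \tag{1}$$
with unknown coefficients and invariant density $\pi$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. The risk of an estimator $\widetilde\sigma^2$ is
$$\mathcal R(\widetilde\sigma^2)=\mathbb E\|\widetilde\sigma^2-\sigma^2\|_\pi^2,\qquad \|f\|_\pi^2=\int_{\mathbb R}f^2(x)\pi(x)\,dx .$$
We determine how small this risk can be when $xb(x)/\sigma^2(x)\to-d$ at infinity, so that $\pi$ has polynomial tails.

### 1.1 Motivation and related works

On a compact interval, high-frequency data give the rate $n^{-2\beta/(2\beta+1)}$ for smoothness $\beta$ (Hoffmann, 1999; Comte et al., 2007). Gobet et al. (2004) and Chorowski (2018) treat other sampling frequencies. On unbounded domains, kernel estimators are studied by Bandi & Phillips (2003) and Kanaya (2015), and projection estimators of the drift by Comte & Genon-Catalot (2021).

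The closest work is Ella-Mintsa (2026), cited below as [EM]. It proves oracle inequalities for Hermite and Laguerre estimators of $\sigma^2$ under the balance condition, with $n\Delta^2$ constant or of order $\log^4n$. It deduces rates $n^{-2\beta/(2\beta+k_0)}$, up to logarithms, where $k_0\ge d+3/2$ depends on the regime. These rates approach $1/n$ as $\beta$ grows. No lower bound is given, and we know of none that accounts for the tails in this model. For repeated short paths, Ella-Mintsa (2025) has a lower bound on the real line, but it is of the compact-interval order.

Several of our ideas come from elsewhere.

- Poorly covered regions are known to limit accuracy in regression with unbounded design (Kohler et al., 2009) and for diffusions in dimension at least three (Ribordy, 2026).
- Our $\psi_T$ is an analogue of the missing mass of Good (1953), whose asymptotics under regular variation go back to Karlin (1967). The limit law of the extremes of a diffusion is classical (Berman, 1964; Davis, 1982).
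- The lower bound uses a hypercube as in Assouad (1983). It passes to a single fixed model as in Antos et al. (2000).
- The estimator is a ratio, as in Florens-Zmirou (1993). Its numerator is Wuermli's discrete local time (see Perkowski & Prömel, 2015). Its denominator is controlled by an inequality of Altmeyer & Chorowski (2018).

### 1.2 Main results

Let $\theta=(2d-2\nu-1)/(2d+1)$, where $\nu$ is the growth exponent of $\sigma$. The polynomially ergodic regime of [EM] has $\nu=0$, and its exponentially ergodic regime has $\nu=1$. Items 1 to 4 hold on $\mathbb R$ under the assumptions of Section 2.2.

1. No estimator has worst-case risk asymptotically below $(\sigma_+-\sigma_-)^2\psi_T$, where $\psi_T=T^{-\theta+o(1)}$. This remains true for $C^\infty$ coefficients and a continuously observed path.
2. An explicit estimator attains this bound with only $1/2$-Hölder regularity. For $\nu=1$, the two constants match in the limit of large Hölder constants.
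3. For $\nu\in\{0,1\}$ and $d>5/2$, the upper bound is attained at each fixed model without knowledge of $d$, $\nu$ or $\sigma_\pm$.
4. The Hermite estimators of [EM] miss the rate $\psi_T$ by a power of $T$ at every model. The smoothness hypothesis under which [EM] derives its rates is never satisfied.
5. The balance condition is not needed for a barrier of order $1/T$, up to logarithms. Such a barrier holds near every positive recurrent model with the same regularity, on the line or a half-line, if $\int\sigma^2d\pi<\infty$ and $\sigma$ is bounded below near $+\infty$.

Our results concern the norm $\|\cdot\|_\pi$, not the empirical norm. On a half-line we prove only item 5.

### 1.3 Outline of the paper

Section 2 sets up the model and Section 3 constructs the estimator. Section 4 contains the minimax bounds, Section 5 the adaptive estimator and Section 6 two examples. The proofs are in Section 7 and the appendix.

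## 2 General framework and assumptions

### 2.1 Notation and definitions

Fix $\nu\in[0,1]$, $d>\nu+1/2$ and $0<\sigma_-\le\sigma_+$. Set
$$\langle x\rangle=\sqrt{1+x^2},\qquad w(x)=\langle x\rangle^\nu,\qquad \theta=\frac{2d-2\nu-1}{2d+1}\in(0,1).$$
The scale density, scale function, total speed mass and invariant density are
$$s(x)=\exp\Big(-2\int_0^x\frac b{\sigma^2}\Big),\qquad S(x)=\int_0^xs,\qquad M=\int\frac2{s\sigma^2},\qquad \pi=\frac{2}{Ms\sigma^2}.$$
We also put
$$u(x)=\frac{M|S(x)|}{T},\qquad g=w^2\sigma^2\pi=\frac{2w^2}{Ms},\qquad \psi_T=\int_{\mathbb R}g(x)e^{-1/u(x)}\,dx. \tag{2}$$
As we shall see, $e^{-1/u(x)}$ approximates the probability that the path does not go beyond $x$ before time $T$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Assumptions

**Assumption 2.1.** There is an increasing concave function $\kappa$ with $\int_{0+}1/\kappa=\infty$ such that $|b(x)-b(y)|\le\kappa(|x-y|)$. There is $L>0$ such that $|\sigma(x)-\sigma(y)|\le L|x-y|^{1/2}$ whenever $|x-y|\le1$.

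**Assumption 2.2.** $\sigma_-w\le\sigma\le\sigma_+w$.

**Assumption 2.3.** $xb(x)/\sigma^2(x)\to-d$ as $|x|\to\infty$. We enlarge $L$ so that $\langle x\rangle|b(x)|\le L\sigma^2(x)$ for all $x$.

Let $\Theta$ be the set of pairs $(b,\sigma)$ satisfying these three assumptions. For such a pair, (1) has a unique strong solution (Yamada & Watanabe, 1971), which is positive recurrent and reversible. We always take $X_0\sim\pi$.

A subset of $\Theta$ is a *uniform family* if one $L$ serves for all its members and the limit in Assumption 2.3 is uniform over it. A single model is a uniform family. Constants and $o(1)$ terms are uniform over any uniform family, except in statements about a fixed model.

Every model on $\mathbb R$ covered by the theorems of [EM] belongs to such a set $\Theta$, taking $\sigma>0$ without loss of generality. Its elliptic regime has $\nu=0$ and $d>4$. In its exponentially ergodic regime $d>8$, the concave modulus gives $|b(x)|\le C\langle x\rangle$, and dissipativity gives $|b(x)|\ge c|x|$ at infinity. The balance condition then forces $\nu=1$.

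**Assumption 2.4.** $T\to\infty$, and $\Delta\le T^{-\lambda}$ for large $n$, with a fixed $\lambda>\theta\vee\frac12$.

If $T\to\infty$ and $n\Delta^2\le\log^Cn$, then $\Delta\le T^{-1+o(1)}$. Both sampling schemes of [EM] therefore satisfy Assumption 2.4. The next lemma gives the size of $\psi_T$.

**Lemma 2.5.** *Let $G(t)=\int_{\{M|S|>t\}}g$. Under Assumptions 2.1 to 2.3:*

1. *$M\asymp1$, and as $|x|\to\infty$, $s(x)=|x|^{2d+o(1)}$ and $S(x)\sim xs(x)/(2d+1)$.*
2. *$\psi_T\sim\Gamma(1+\theta)G(T)=T^{-\theta+o(1)}$.*
3. *For fixed $v>0$ and $p>\theta$,*
$$\int_{\{u>v\}}g\sim v^{-\theta}G(T),\qquad \int(u\wedge v)^pg\sim\frac p{p-\theta}\,v^{p-\theta}G(T).$$

In particular, if $b(x)=-d\,x\sigma^2(x)/(1+x^2)$, then $s=\langle x\rangle^{2d}$ and
$$\psi_T\sim\frac{4\,\Gamma(\theta)}{(2d+1)M}\left(\frac{M}{(2d+1)T}\right)^{\theta}. \tag{3}$$

### 2.3 Approximation spaces

Let $\mathcal S_m$ be the span of the Hermite functions $h_0,\dots,h_{m-1}$. Membership of $\sigma^2$ in the class $\mathcal W^\beta_\pi(\mathbb R,R_0)$ of [EM] requires $\inf_{f\in\mathcal S_m}\|f-\sigma^2\|_\pi^2\le R_0m^{-2\beta}$ for all $m$. The tails of $\pi$ restrict $\beta$, however smooth $\sigma$ is.

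**Proposition 2.6.** *For every $(b,\sigma)\in\Theta$, as $m\to\infty$,*
$$\inf_{f\in\mathcal S_m}\|f-\sigma^2\|_\pi^2\ \ge\ m^{-(d-\nu-1/2)+o(1)}.$$

## 3 A ratio estimator of the diffusion coefficient

### 3.1 Definition of the estimator

Put $h=\Delta\log n$ and $I_x=(x-h\langle x\rangle,\,x+h\langle x\rangle)$. Under Assumption 2.4, $h\le(1+\lambda)T^{-\lambda}\log T$ for large $n$. Let $J_k$ be the segment between $X_{k\Delta}$ and $X_{(k+1)\Delta}$, and define
$$N(x)=\Delta\sum_{k=0}^{n-1}\mathbf 1_{I_x}(X_{k\Delta}),\qquad Q(x)=2\sum_{k=0}^{n-1}\int_{I_x\cap J_k}|X_{(k+1)\Delta}-y|\,dy .$$
Set $\widehat r=Q/N$, with $\widehat r=0$ where $N=0$. The estimator is
$$\widehat\sigma^2(x)=\begin{cases}\widehat r(x)\wedge\sigma_+^2w^2(x)&\text{if }N(x)>0,\\[2pt] \sigma_-\sigma_+w^2(x)&\text{if }N(x)=0.\end{cases} \tag{4}$$

For $1/2$-Hölder coefficients, regression on squared increments leaves a term $\Delta^{1/2}$ in the risk bound ([EM], Theorem 4.3). When $n\Delta^2=1$ and $\theta>1/2$, this term exceeds $\psi_T$. The statistic $Q(x)$ avoids it by counting only the part of each increment that crosses $I_x$.

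### 3.2 Key properties

Let $\Lambda_t$ be the continuous occupation density of $X$ with respect to $\pi$, so that $\int_0^tf(X_{t'})\,dt'=\int f\Lambda_t\,d\pi$. Let $\underline\Lambda(x)$ be the minimum of $\Lambda_T$ between $0$ and $x$. Put
$$A_x=\Big\{\max_{[0,T]}X\le x\Big\}\ \text{ for }x>0,\qquad A_x=\Big\{\min_{[0,T]}X\ge x\Big\}\ \text{ for }x<0.$$

**Proposition 3.1.** *Under Assumptions 2.1 to 2.3, there is $\theta'\in(\theta,1)$ such that, for fixed $\varepsilon\in(0,1/4]$ and uniformly in $x\neq0$ as $T\to\infty$:*

1. *$\mathbb P(A_x)\ge e^{-1/u(x)}-o(1)$;*
2. *$\mathbb P(\underline\Lambda(x)<\varepsilon T)\le e^{-1/u(x)}+C\sqrt\varepsilon+o(1)$;*
3. *$\mathbb P(\underline\Lambda(x)<T/4)\le16u(x)+CT^{-\theta'}$.*

*Part 1 also holds for any fixed stationary, positive recurrent solution of (1) with continuous coefficients and $\sigma>0$, on an open interval containing $0$.*

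Thus, with high probability, a given point is either unvisited or well visited. At well-visited points the ratio is accurate. To state this, define
$$\bar N(x)=\int_0^T\mathbf 1_{I_x}(X_t)\,dt,\qquad F_x^\varepsilon=\{\bar N(x)\ge\varepsilon T\pi(I_x)\},\qquad \mathcal E(x)=1\wedge\Big|\frac{\widehat r(x)}{\sigma^2(x)}-1\Big|.$$

**Proposition 3.2.** *Under Assumptions 2.1 to 2.4, for large $n$, all $x$ and all $\varepsilon\in(0,1/4]$,*
$$\mathbb E\big[\mathcal E^2(x)\mathbf 1_{F_x^\varepsilon}\big]\le C\Big(h\langle x\rangle+\frac{u(x)+1/T}{\varepsilon^2\log n}\Big).$$

## 4 Minimax rates of convergence and exact constant

We begin with the lower bound, which needs no condition on $\Delta$.

**Theorem 4.1.** *Let $\sigma_-<\sigma_+$ and $\delta\in(0,1)$. There is a uniform family $\Theta_0\subset\Theta$ with the following properties.*

- *Its coefficients are $C^\infty$, their derivatives of each order $k\ge1$ are uniformly bounded, and $b(x)=-d\,x\sigma^2(x)/(1+x^2)$.*
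- *For any $T_n\to\infty$ and any estimators $\widetilde\sigma_n^2$ based on $(X_t)_{t\le T_n}$, both*
$$\liminf_{n}\ \sup_{\Theta_0}\frac{\mathcal R(\widetilde\sigma^2_n)}{\psi_{T_n}}\qquad\text{and}\qquad\sup_{\Theta_0}\ \limsup_{n}\frac{\mathcal R(\widetilde\sigma^2_n)}{\psi_{T_n}}$$
*are at least $(1-\delta)(\sigma_+-\sigma_-)^2$.*

*If $\nu<1$, the statement also holds with $\delta=0$.*

In the second bound the unfavourable model does not depend on $n$. This rules out faster rates even with model-dependent constants, such as those of [EM]. The members of $\Theta_0$ satisfy the structural assumptions of [EM] if $\nu=1$ and $d>8$, or if $\nu=0$ and $d>17\sigma_+^2/\sigma_-^2$.

**Theorem 4.2.** *Under Assumption 2.4, the estimator (4) satisfies, over any uniform family,*
$$\mathcal R(\widehat\sigma^2)\le\big((\sigma_+-\sigma_-)^2+o(1)\big)\psi_T .$$

The two theorems give the exact constant.

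**Corollary 4.3.** *Let $\sigma_-<\sigma_+$ and grant Assumption 2.4. For discrete as well as continuous observation,*
$$\inf_{(\widetilde\sigma_n^2)}\ \sup_{\Theta}\ \limsup_n\frac{\mathcal R(\widetilde\sigma_n^2)}{\psi_T}=(\sigma_+-\sigma_-)^2 .$$
*If $\nu<1$, every uniform family $\Theta_1$ containing the family $\Theta_0$ obtained for $\delta=0$ satisfies*
$$\lim_n\ \inf_{\widetilde\sigma^2}\ \sup_{\Theta_1}\frac{\mathcal R(\widetilde\sigma^2)}{\psi_T}=(\sigma_+-\sigma_-)^2 .$$

For $\nu=1$, the uniform minimax constant approaches the same value as $L$ grows. We do not determine it for a fixed $L$.

Neither further bounded derivatives nor faster sampling improves the rate. In both ergodicity regimes the path reaches distance $T^{1/(2d+1)+o(1)}$, and the leading term of the risk comes from beyond that distance.

We now compare with [EM]. Its rates require $\beta\ge s_0$, and its models have dimension at most $\lceil T^{2/(2s_0+1)}\rceil$. Here $s_0=2d+3$ if $\nu=0$, and $s_0\ge d+3$ if $\nu=1$. Since the spaces $\mathcal S_m$ are nested, Proposition 2.6 immediately gives the following.

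**Corollary 4.4.** *Let $\nu\in\{0,1\}$ and $(b,\sigma)\in\Theta$.*

1. *If $\sigma^2\in\mathcal W_\pi^\beta(\mathbb R,R_0)$, then $\beta\le(2d-2\nu-1)/4<s_0$.*
2. *Every estimator with values in $\mathcal S_m$, $m\le\lceil T^{2/(2s_0+1)}\rceil$, has loss at least $T^{-(2d-2\nu-1)/(2s_0+1)+o(1)}$. This exceeds $\psi_T$ by a power of $T$.*

This does not contradict the oracle inequalities of [EM]. It shows that, on $\mathbb R$, their bias term is never as small as the announced rates require.

Lighter tails do not restore the compact-interval rate either.

**Theorem 4.5.** *Let $-\infty\le l<\infty$. Let $(b,\sigma)$ satisfy Assumption 2.1 on $(l,\infty)$, with $\sigma>0$, and define a positive recurrent diffusion there. Suppose that $\int\sigma^2d\pi<\infty$ and $\liminf_{x\to+\infty}\sigma(x)>0$.*

*For each integer $k\ge1$ there is $c>0$ with the following property. For large $T$, there is a nonnegative $\varphi_T\in C_c^\infty$ with $\|\varphi_T\|_{C^k}\le1$ such that every estimator based on $(X_t)_{t\le T}$ has risk at least*
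$$c\,T^{-1}(\log T)^{-2k-2}$$
*under one of the two stationary models $(b,\sigma)$ and $(b,\sigma+\varphi_T)$.*

The theorem covers the Ornstein–Uhlenbeck process, and the Cox–Ingersoll–Ross process under Feller's condition, even with known drift. When $n\Delta^2\le\log^Cn$, the bound is at least $n^{-1/2-o(1)}$ for every $k$.

## 5 Adaptive estimation

The estimator (4) uses neither $d$ nor $L$, but it uses $\nu$ and $\sigma_\pm$. In the two regimes of [EM] these can be estimated. Let $q=\lceil\log T\rceil$ and $\mathcal G=\{i/q:i\in\mathbb Z,\ |i|\le q^2\}$. Define
$$\widehat\nu=\mathbf 1_{\{\widehat r(q)>q\}},\qquad \widehat w=\langle x\rangle^{\widehat\nu},\qquad \widehat\sigma_-=q\wedge\min_{\mathcal G}\frac{\sqrt{\widehat r}}{\widehat w},\qquad \widehat\sigma_+=q\wedge\max_{\mathcal G}\frac{\sqrt{\widehat r}}{\widehat w}.$$
Let $\widehat\sigma^2_{\rm ad}$ equal $\widehat r\wedge2\widehat\sigma_+^2\widehat w^2$ where $N>0$, and $\widehat\sigma_-\widehat\sigma_+\widehat w^2$ where $N=0$.

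**Theorem 5.1.** *Let $\nu\in\{0,1\}$ and $d>5/2$, and grant Assumption 2.4. For each fixed $(b,\sigma)\in\Theta$,*
$$\limsup_n\frac{\mathcal R(\widehat\sigma^2_{\rm ad})}{\psi_T}\le\Big(\sup\frac\sigma w-\inf\frac\sigma w\Big)^2 .$$

By Corollary 4.4, this single estimator is polynomially more accurate than the Hermite estimators of [EM] at every model on $\mathbb R$ covered by that paper's theorems.

## 6 Examples

Two models simulated in [EM] are of the form covered by (3). Under the sampling schemes of [EM], $T=n^{1/2+o(1)}$. The table gives the exponent $a$ in a squared risk $n^{-a+o(1)}$. The minimax column refers to the class $\Theta$ with the stated $\nu$ and $d$, and $\sigma_-<\sigma_+$.

| $\sigma^2(x)$ | $\nu$ | $d$ | Minimax | Hermite estimators of [EM] | Announced in [EM] for $\beta\ge s_0$ |
|---|---|---|---|---|---|
| $2+\cos x$ | $0$ | $9/2$ | $2/5$ | at most $4/25$ | at least $4/5$ |
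| $1+x^2$ | $1$ | $9$ | $15/38$ | at most $3/10$ | at least $48/71$ |

## 7 Proofs

We use two facts throughout. First, with $\phi=\operatorname{arsinh}$, the functions $\log s$, $\log w$ and $\log\langle x\rangle$ are Lipschitz functions of $\phi(x)$. Hence $s$, $w$ and $\pi$ vary by bounded factors on $I_x$. Second, Lemma 2.5 gives
$$\langle x\rangle s(x)\le C(1+|S(x)|)\le CT\big(u(x)+1/T\big). \tag{5}$$

### 7.1 Proof of Proposition 2.6

Let $f\in\mathcal S_m$. The recurrence $xh_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$ shows that $xf\in\mathcal S_{m+1}$ and $\|xf\|_2\le\sqrt{2m}\|f\|_2$. Iterating $m$ times gives $\|x^mf\|_2^2\le(4m)^m\|f\|_2^2$. With $U=\{|x|>4\sqrt m\}$, it follows that $\int_Uf^2\le4^{-m}\int f^2$.

The density $\pi$ is bounded, and $\pi\ge m^{-C}$ outside $U$ for large $m$. Therefore
$$\|f\mathbf 1_U\|_\pi^2\le Cm^C4^{-m}\|f\|_\pi^2 .$$
Take for $f$ the $\mathbb L^2(\pi)$ projection of $\sigma^2$ on $\mathcal S_m$. Then $\|f\|_\pi\le\|\sigma^2\|_\pi<\infty$, so
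$$\|f-\sigma^2\|_\pi\ge\|\sigma^2\mathbf 1_U\|_\pi-Cm^C2^{-m}.$$
Since $\sigma^4\pi\asymp g=|x|^{2\nu-2d+o(1)}$, we have $\|\sigma^2\mathbf 1_U\|_\pi^2=m^{-(d-\nu-1/2)+o(1)}$. ∎

### 7.2 Proof of Proposition 3.1

**Representation.** The process $S(X)$ is a time-changed Brownian motion. By the occupation formula, $\Lambda_t(x)$ is $M/2$ times its local time at level $S(x)$.

We use the second Ray–Knight theorem (Revuz & Yor, 1999, Chapter XI, Theorem 2.3). Stop a Brownian motion started at $0$ when its local time at $0$ exceeds $\ell$. Then its local times at the levels $y\ge0$ form a squared Bessel process of dimension $0$ started at $\ell$, and so do those at the levels $-y$.

Let $H$ be the hitting time of $0$ by $X$, and let $\tau(t)=\inf\{t':\Lambda_{t'}(0)>t\}$. The theorem with $\ell=2t/M$, together with scaling, gives
$$\Lambda_{\tau(t)}(x)-\Lambda_H(x)=t\,V^{\operatorname{sgn}x}\big(M|S(x)|/t\big). \tag{6}$$
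Here $V^\pm$ are copies of the solution of $dV=\sqrt{2V}\,dB$ with $V(0)=1$. This process is a martingale absorbed at $0$, and $\operatorname{Var}V(v)=2v$. Started from $a$, it is absorbed by time $v$ with probability $e^{-a/v}$.

**The clock.** Integrating (6) against $\pi$ yields
$$\tau(t)=H+t\int V^{\operatorname{sgn}x}\big(M|S(x)|/t\big)\,\pi(dx).$$
Since $\mathbb E|V(v)-1|\le2\wedge\sqrt{2v}$, dominated convergence gives $\tau(t)/t\to1$ in probability for every positive recurrent model.

On $\Theta$ we need a rate. Choose $\gamma$ with $\theta/(1+\theta)<\gamma<\theta\wedge\frac12$. Put $p=1/(1-\gamma)$ and $\theta'=p-1=\gamma p$, so that $\theta'\in(\theta,1)$. As $\pi\le Cg$ and $\gamma<\theta$, Lemma 2.5 gives $\int|S|^\gamma d\pi\le C$. Interpolation between $L^1$ and $L^2$ gives $\|V(v)-1\|_p\le2v^\gamma$. By Minkowski's inequality,
$$\|(\tau(t)-H)/t-1\|_p\le Ct^{-\gamma}.$$
The Green function of Brownian motion killed at $0$ gives
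$$\mathbb E_xH\le M\int|S(x)|\wedge|S(y)|\,\pi(dy)\le C|S(x)|^{1-\gamma}.$$
By Jensen's inequality, $\mathbb EH^{\theta'}\le C\int|S|^\gamma d\pi\le C$. Markov's inequality now yields, for each $\eta>0$,
$$\mathbb P\big(|\tau(t)/t-1|>\eta\big)\le C_\eta t^{-\theta'}. \tag{7}$$

**Part 1.** By symmetry let $x>0$, and take $t=(1+\eta)T$. The event $A_x$ occurs if three conditions hold: $\tau(t)\ge T$, the path does not exceed $x$ before $H$, and $V^+(MS(x)/t)=0$. Indeed, the last condition means that the continuous path spends no time above $x$ during $[H,\tau(t)]$. Hence
$$\mathbb P(A_x)\ge e^{-(1+\eta)/u(x)}-\mathbb P(\tau(t)<T)-\int\Big(1\wedge\frac{|S|}{S(x)}\Big)d\pi .$$
The last two terms tend to zero uniformly over $\{u(x)\ge\eta\}$. For $u(x)<\eta$, we have $e^{-1/u(x)}\le\eta$. Moreover $|e^{-(1\pm\eta)/u}-e^{-1/u}|\le\eta$ for $\eta\le1/2$. Letting $\eta\to0$ proves part 1. For a fixed model, this argument uses only positive recurrence.

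**Parts 2 and 3.** Take $t=(1-\eta)T$ with $\eta\le1/2$, and put $v=u(x)/(1-\eta)$. By (6) and (7),
$$\mathbb P(\underline\Lambda(x)<\varepsilon T)\le\mathbb P\Big(\min_{[0,v]}V<2\varepsilon\Big)+C_\eta T^{-\theta'}.$$
After reaching $2\varepsilon$, the process $V$ is absorbed within time $\sqrt\varepsilon$ with probability $e^{-2\sqrt\varepsilon}$. By the strong Markov property,
$$\mathbb P\Big(\min_{[0,v]}V<2\varepsilon\Big)\le e^{2\sqrt\varepsilon}e^{-1/(v+\sqrt\varepsilon)}\le e^{-1/v}+C\sqrt\varepsilon .$$
Letting $T\to\infty$ and then $\eta\to0$ proves part 2. For part 3, take $\eta=1/2$ and $\varepsilon=1/4$. Doob's inequality bounds the same probability by $4\operatorname{Var}V(2u(x))=16u(x)$. ∎

### 7.3 Proof of Proposition 3.2

Fix $x$ and write $I,N,\bar N,Q$ for the objects attached to it. As $\mathcal E\le1$, we may assume that $h\langle x\rangle\le1$. For $t\in(k\Delta,(k+1)\Delta]$, put $\underline t=k\Delta$.

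**Step 1: two consequences of reversibility.** Write $N-\bar N=\sum_kD_k$, where
$$D_k=\int_{k\Delta}^{(k+1)\Delta}\big(\mathbf 1_I(X_{k\Delta})-\mathbf 1_I(X_t)\big)dt .$$
Then $\mathbb ED_k^2\le2\Delta^2\pi(I)$. By the spectral theorem, $\mathbb E[\mathbf 1_I(X_0)\mathbf 1_I(X_t)]=\int e^{-zt}\mu(dz)$ for a positive measure $\mu$ on $[0,\infty)$. For $k<j$ this gives
$$\mathbb ED_kD_j=\int e^{-z(j-k)\Delta}\Big(\int_0^\Delta(1-e^{zt})dt\Big)\Big(\int_0^\Delta(1-e^{-zt})dt\Big)\mu(dz)\le0 .$$
We obtain a case of Theorem 2.2 of Altmeyer & Chorowski (2018):
$$\mathbb E(N-\bar N)^2\le2T\Delta\,\pi(I). \tag{8}$$

Let $\mathcal L$ be the generator. If $f'\in C_c^1$, the spectral theorem also gives
$$\mathbb E(f(X_t)-f(X_0))^2\le-2t\int f\,\mathcal Lf\,d\pi=t\int f'^2\sigma^2d\pi.$$
Approximating $\Phi(z)=\int_{-\infty}^z\mathbf 1_I$ by such functions, we get
$$\mathbb E(\Phi(X_t)-\Phi(X_0))^2\le Ct\,w^2(x)\pi(I). \tag{9}$$

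**Step 2: small increments.** Since $|b|+\sigma\le C\langle\cdot\rangle$, the Itô process $\phi(X)$ has bounded drift and bounded diffusion coefficient. Let
$$\Omega_n=\{|\phi(X_t)-\phi(X_{\underline t})|\le C_0\sqrt h\ \text{ for all }0<t\le T\}.$$
For $C_0$ large, the exponential martingale inequality and a union bound give $\mathbb P(\Omega_n^c)\le1/n\le h$.

**Step 3: removal of the drift.** Introduce
$$\widetilde Q=2\sum_k\int_{I\cap J_k}\frac{|S(X_{(k+1)\Delta})-S(y)|}{s(y)}\,dy .$$
On $\Omega_n$, the function $s$ varies by a factor at most $e^{C\sqrt h}$ on each $J_k$. All the integrands are nonnegative, so
$$e^{-C\sqrt h}\widetilde Q\le Q\le e^{C\sqrt h}\widetilde Q\quad\text{on }\Omega_n. \tag{10}$$

The $k$-th term of $\widetilde Q$ is $f_{X_{k\Delta}}(X_{(k+1)\Delta})$, where
$$f_z(v)=2\int_z^v\frac{S(v)-S(y)}{s(y)}\mathbf 1_I(y)\,dy,\qquad f_z'(v)=2s(v)\int_z^v\frac{\mathbf 1_I}{s}.$$
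Here $f_z(z)=0$, the derivative $f_z'$ is locally Lipschitz, and $\mathcal Lf_z=\sigma^2\mathbf 1_I$ almost everywhere. Itô's formula gives
$$\widetilde Q=\int_0^T(\sigma^2\mathbf 1_I)(X_t)\,dt+\int_0^Tf'_{X_{\underline t}}(X_t)\sigma(X_t)\,dW_t .$$

Let $Z$ be the stochastic integral with its integrand multiplied by the indicator of $\{|\phi(X_t)-\phi(X_{\underline t})|\le C_0\sqrt h\}$. The two integrals agree almost surely on $\Omega_n$. The new integrand vanishes unless the segment from $X_{\underline t}$ to $X_t$ meets $I$. It is therefore bounded by $Cw(x)|\Phi(X_t)-\Phi(X_{\underline t})|$, and (9) yields
$$\mathbb EZ^2\le Cw^4(x)\,T\Delta\,\pi(I). \tag{11}$$

**Step 4: the ratio.** Work on $\Omega_n\cap F_x^\varepsilon$, and set
$$\bar a=\frac1{\bar N}\int_0^T(\sigma^2\mathbf 1_I)(X_t)\,dt,\qquad \xi=\frac{|N-\bar N|+|Z|/w^2(x)}{\bar N}.$$
The number $\bar a$ is an average of $\sigma^2$ over $I$, so $|\bar a/\sigma^2(x)-1|\le C\sqrt{h\langle x\rangle}$. If $\xi\le1/2$, then $N>0$, and (10) gives
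$$\widehat r(x)=\big(1+O(\sqrt h)\big)\big(\bar a+Z/\bar N\big)\bar N/N .$$
Hence $\mathcal E(x)\le C(\sqrt{h\langle x\rangle}+\xi)$. This bound is trivial when $\xi>1/2$.

Finally, $\pi(I)\ge ch\langle x\rangle/(s(x)w^2(x))\ge ch/(\langle x\rangle s(x))$. By (8), (11) and (5),
$$\mathbb E[\xi^2\mathbf 1_{F_x^\varepsilon}]\le\frac{C\Delta}{\varepsilon^2T\pi(I)}\le C\,\frac{u(x)+1/T}{\varepsilon^2\log n}.$$
Adding $\mathbb P(\Omega_n^c)\le h$ completes the proof. ∎

### 7.4 Proof of Theorem 4.1

**Step 1: the family.** For $j\ge1$, define $x_j$ and $\eta_j$ as follows.

- If $\nu<1$, let $x_j=j^{2/(1-\nu)}$ and $\eta_j=1/(4j)$.
- If $\nu=1$, let $x_j=(1+\eta)^j$ and $\eta_j=\eta$, where $\eta\le1/4$ is chosen at the end.

Let $B_j=(x_j,x_{j+1})$, and let $B_j^\circ$ be this interval with a fraction $\eta_j$ removed at each end. Define the objects of index $-j$ by reflection. In both cases $x_{j+1}/x_j\le1+C\eta_j$ and $\inf_{j\ge1}\eta_j|B_j|x_j^{-\nu}>0$.

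We can therefore choose $\chi_j\in C_c^\infty(B_j)$, with values in $[0,1]$ and equal to $1$ on $B_j^\circ$, such that $\chi_j^{(k)}=O(\langle x\rangle^{-k\nu})$ uniformly in $j$. For $\omega\in\{0,1\}^{\mathbb Z\setminus\{0\}}$, set
$$\sigma_\omega=w\Big(\sigma_-+(\sigma_+-\sigma_-)\sum_j\omega_j\chi_j\Big),\qquad b_\omega(x)=-\frac{d\,x\,\sigma_\omega^2(x)}{1+x^2}.$$
Then $\sigma_\omega^{(k)}=O(\langle x\rangle^{\nu-k\nu})$ and $b_\omega^{(k)}=O(\langle x\rangle^{2\nu-1-k\nu})$, which are bounded for $k\ge1$. These models form a uniform family $\Theta_0$.

All members have $s=\langle x\rangle^{2d}$, and $M$ stays in a compact subset of $(0,\infty)$ that does not depend on $\eta$. Thus the constants below do not depend on $\eta$.

**Step 2: localisation.** Write $T=T_n$ and fix a large $K$. Let
$$\mathcal J=\{j:T/K\le|S(x_j)|\le KT\},\qquad U=\bigcup_{j\in\mathcal J}B_j,\qquad U^\circ=\bigcup_{j\in\mathcal J}B_j^\circ .$$
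Up to a null set, $\{C/K\le u\le cK\}\subset U\subset\{u\ge c/K\}$. Lemma 2.5 and the inequality $e^{-1/u}\le u\wedge1$ give, for large $T$,
$$\int_Ug\le CK^\theta\psi_T,\qquad\int_Uge^{-1/u}\ge(1-\delta_K)\psi_T,\qquad\delta_K=C(K^{-\theta}+K^{\theta-1}). \tag{12}$$

Clipping $\widetilde\sigma_n^2$ to $[\sigma_-^2w^2,\sigma_+^2w^2]$ can only reduce its loss, so we assume this is done. Then
$$\rho_n(\omega)=\psi_T^{-1}\,\mathbb E_\omega\int_{U^\circ}(\widetilde\sigma_n^2-\sigma_\omega^2)^2\,\pi_\omega$$
is at most $CK^\theta$ for large $n$. It is also at most the normalised risk. Give the $\omega_j$ independent Bernoulli priors, with $p_1=\sigma_+/(\sigma_++\sigma_-)$ the probability of $1$ and $p_0=1-p_1$. Write $\mathbf E$ for the prior mean.

**Step 3: one coordinate.** Fix $j\in\mathcal J$ and all coordinates except $\omega_j$. Index the two resulting models by $i=\omega_j\in\{0,1\}$.

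Their coefficients agree on a neighbourhood of the half-line that defines $A_{x_j}$, and their initial densities are proportional there. By pathwise uniqueness,
$$M_0\,\mathbb P_0=M_1\,\mathbb P_1\quad\text{on }A_{x_j}.$$
Also $|M_1-M_0|\le C\int_{B_j}1/s\to0$, uniformly in $j\in\mathcal J$ and in the other coordinates. By (2) and (3), the two values of $g$, and the two values of $\psi_T$, have ratio $1+o(1)$.

For every real $a$, expanding the squares gives
$$p_1\frac{(a-\sigma_+^2)^2}{\sigma_+^2}+p_0\frac{(a-\sigma_-^2)^2}{\sigma_-^2}=(\sigma_+-\sigma_-)^2+\frac{(a-\sigma_-\sigma_+)^2}{\sigma_-\sigma_+}. \tag{13}$$
Let $x\in B_j^\circ$ and $a=\widetilde\sigma_n^2(x)/w^2(x)$. The loss density at $x$ is $g_1(x)(a-\sigma_+^2)^2/\sigma_+^2$ in model 1, and $g_0(x)(a-\sigma_-^2)^2/\sigma_-^2$ in model 0. Restricting both expectations to $A_{x_j}$ and applying (13), we get
$$\sum_ip_i\frac{\pi_i(x)}{\psi_{T,i}}\,\mathbb E_i\big(\widetilde\sigma_n^2(x)-\sigma_i^2(x)\big)^2\ge(1-o(1))(\sigma_+-\sigma_-)^2\sum_ip_i\frac{g_i(x)}{\psi_{T,i}}\,\mathbb P_i(A_{x_j}).$$
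Integrating over $x$ and the other coordinates, and summing over $j$, gives
$$\mathbf E\rho_n\ge(1-o(1))(\sigma_+-\sigma_-)^2\;\mathbf E\Big[\psi_T^{-1}\sum_{j\in\mathcal J}\mathbb P_\omega(A_{x_j})\int_{B_j^\circ}g\Big]. \tag{14}$$

**Step 4: conclusion.** Let $\bar\eta=\max_{j\in\mathcal J}\eta_{|j|}$. For $j\in\mathcal J$, we have $\int_{B_j\setminus B_j^\circ}g\le C\bar\eta\int_{B_j}g$, and $u/u(x_j)\le1+C\bar\eta$ on $B_j$. Since $e^{-1/u}$ is Lipschitz in $\log u$, Proposition 3.1 gives
$$\mathbb P_\omega(A_{x_j})\ge e^{-1/u(x)}-C\bar\eta-o(1),\qquad x\in B_j .$$
With (12) and (14), this yields
$$\mathbf E\rho_n\ge(\sigma_+-\sigma_-)^2\big(1-\delta_K-CK^\theta\bar\eta-o(1)\big).$$

The first quantity in the theorem is at least $\liminf\mathbf E\rho_n$. Since $\rho_n$ is bounded, Fatou's lemma shows that the second is at least $\mathbf E\limsup\rho_n\ge\limsup\mathbf E\rho_n$.

If $\nu<1$, then $\bar\eta\to0$ and $\Theta_0$ does not depend on $K$, so we let $K\to\infty$. If $\nu=1$, we choose $K$ and then $\eta$ so that $\delta_K+CK^\theta\eta\le\delta$. ∎

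### 7.5 Proof of Theorem 4.2

Let $\mathsf L(x)=(\widehat\sigma^2(x)-\sigma^2(x))^2\pi(x)$. We use only two properties of the estimator:
$$\mathsf L\le C\mathcal E^2g\ \text{ everywhere},\qquad \mathsf L\le(\sigma_+-\sigma_-)^2g\ \text{ where }N=0. \tag{15}$$
The first follows from $|\widehat\sigma^2-\sigma^2|\le\sigma_+^2w^2\mathcal E$. For the second, put $v=\sigma/w\in[\sigma_-,\sigma_+]$. Where $N=0$ we have $\mathsf L=(v-\sigma_-\sigma_+/v)^2g$, and $|v-\sigma_-\sigma_+/v|\le\sigma_+-\sigma_-$.

Let $x^\pm$ be the endpoints of $I_x$. By (5),
$$|u(x^\pm)-u(x)|\le Ch\big(u(x)+1/T\big). \tag{16}$$
Since $\bar N(x)=\int_{I_x}\Lambda_T\,d\pi$, part 3 of Proposition 3.1 gives, for $\varepsilon\le1/4$,
$$\mathbb P\big((F_x^\varepsilon)^c\big)\le C\big(u(x)+T^{-\theta'}\big). \tag{17}$$
Fix $K>1$ and $\varepsilon\le1/4$, and write $F_x=F_x^\varepsilon$. We split $\int\mathbb E\,\mathsf L$ into four parts.

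**(a) The region $u>K$.** By (15) and Lemma 2.5, it contributes at most $CK^{-\theta}\psi_T$ for large $T$.

**(b) The region $u\le K$, on $F_x$.** Choose $p\in(\theta\vee\frac12,\lambda)$. As $2d+1>2$, Lemma 2.5 gives $\langle x\rangle\le C(1+T^pu^p)$. By Proposition 3.2 and Lemma 2.5, the contribution is at most
$$C_{K,\varepsilon}\Big(h+hT^p\psi_T+\frac{\psi_T}{\log n}+\frac1T\Big)=o(\psi_T).$$

**(c) The region $u<1/K$, on $F_x^c$.** By (17), the contribution is at most
$$C\int(u\wedge K^{-1})\,g+CT^{-\theta'}\le\big(CK^{\theta-1}+o(1)\big)\psi_T .$$

**(d) The region $1/K\le u\le K$, on $F_x^c$.** For large $T$, the interval $I_x$ does not contain $0$. Let $y$ be its endpoint nearest to $0$. Then $A_y\subset\{N(x)=0\}\cap F_x^c$.

Apply part 1 of Proposition 3.1 at $y$ and part 2 at the other endpoint. With (16), they give
$$e^{-1/u(x)}-o(1)\le\mathbb P(A_y)\le\mathbb P(F_x^c)\le e^{-1/u(x)}+C\sqrt\varepsilon+o(1).$$
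Use the second bound of (15) on $A_y$ and the first on $F_x^c\setminus A_y$. The contribution is at most
$$(\sigma_+-\sigma_-)^2\psi_T+CK^\theta\big(\sqrt\varepsilon+o(1)\big)\psi_T .$$

Add the four parts and divide by $\psi_T$. Let $n\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. ∎

### 7.6 Proof of Theorem 4.5

After a translation, $0\in(l,\infty)$. Define $z>0$ by $S(z)=T/M$. Then $z\to\infty$, and part 1 of Proposition 3.1 gives $\mathbb P(A_z)\ge1/3$ for large $T$.

We first bound $B=\max_{[z-2,z+1]}|s'/s|$. Since $\int1/s=\frac M2\int\sigma^2d\pi<\infty$, the Cauchy–Schwarz inequality shows that $s$ has integral at least $c$ over every unit interval. Thus $\int_{z-2}^{z-1}s$ and $\int_{z-1}^zs$ both lie in $[c,T/M]$.

On $[z-2,z+1]$, the oscillation of $b$ is bounded, while $\sigma$ is bounded below and varies by a bounded factor. If $B$ exceeds a suitable constant, then $s'/s=-2b/\sigma^2$ keeps its sign there and has modulus at least $cB$. The two integrals then differ by a factor of at least $e^{cB}$. Hence $B\le C\log T$.

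Put $\ell=1/\log T$. The function $s$ varies by a bounded factor on $[z-\ell,z+\ell]$, so $\ell s(z)\le CS(z)$. Consequently
$$\sigma^2\pi=\frac2{Ms}\ge\frac{c\,\ell}T\quad\text{on }[z,z+\ell].$$

Take a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_{C^k}\le1$. Set $\varphi_T(x)=\ell^k\chi((x-z)/\ell)$ and $\sigma_1=\sigma+\varphi_T$. The perturbed scale density $s_1$ equals $s$ below $z$. Above $z$ we have $s_1\asymp s$, because $\ell B\le C$.

The perturbed model is therefore positive recurrent, with $M_1\asymp M$ and $\pi_1\asymp\pi$. As in Section 7.4, $M_1\mathbb P_1=M\mathbb P$ on $A_z$. The sum of the two risks is thus at least
$$c\,\mathbb P(A_z)\int(\sigma_1^2-\sigma^2)^2\pi\ \ge\ c\int\varphi_T^2\,\sigma^2\pi\ \ge\ c\,\ell^{2k+2}/T.\qquad∎$$

### 7.7 Proof of Theorem 5.1

Take $\sigma_-=\inf\sigma/w$ and $\sigma_+=\sup\sigma/w$, and fix $\theta''\in(\theta,\theta'\wedge\lambda)$. For $|x|\le q$ we have $u(x)\le q^C/T$. Proposition 3.2 and (17), with $\varepsilon=1/4$, then give $\mathbb E\,\mathcal E^2(x)\le T^{-\theta''}$ for large $n$. By Markov's inequality, the event $\Xi=\{\max_{\mathcal G}\mathcal E\le1/q\}$ satisfies
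$$\mathbb P(\Xi^c)\le3q^4T^{-\theta''}.$$

On $\Xi$, we have $\widehat r(q)\asymp q^{2\nu}$, so $\widehat\nu=\nu$ for large $n$. The function $\sigma/w$ is continuous and the grid becomes dense in $\mathbb R$. Hence $\widehat\sigma_\pm=\sigma_\pm+o(1)$ on $\Xi$, with a deterministic bound on the error.

It follows that (15) holds for $\widehat\sigma^2_{\rm ad}$ on $\Xi$, with $(\sigma_+-\sigma_-)^2+o(1)$ in the second bound. Section 7.5 then bounds the risk on $\Xi$ as required.

On $\Xi^c$, we have $0\le\widehat\sigma^2_{\rm ad}\le2q^2\langle x\rangle^2$. As $d>5/2$, the integral $\int\langle x\rangle^4d\pi$ is finite. This event therefore contributes at most $Cq^8T^{-\theta''}=o(\psi_T)$. ∎

## Appendix: Proof of Lemma 2.5

We have $s(0)=1$, $|s'/s|\le2L/\langle x\rangle$ and $xs'/s\to2d$, uniformly over a uniform family. Hence $s\asymp1$ on compact sets and $s=|x|^{2d+o(1)}$. It follows that $M\asymp1$ and $\int g\asymp1$.

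Moreover $(xs)'\sim(2d+1)s$ and $(xg)'\sim-(2d-2\nu-1)g$. Integration gives, as $x\to+\infty$,
$$S(x)\sim\frac{xs(x)}{2d+1},\qquad\int_x^\infty g\sim\frac{xg(x)}{2d-2\nu-1},$$
and similarly at $-\infty$. This proves part 1.

Write $G=G_++G_-$ according to the sign of $x$. At $t=MS(x)$ with $x\to+\infty$,
$$tG_+'(t)=-g(x)S(x)/s(x)\sim-\theta G_+(t).$$
The same holds for $G_-$, so $tG'(t)/G(t)\to-\theta$. Therefore $G(T)=T^{-\theta+o(1)}$, and $G(zT)/G(T)\to z^{-\theta}$ for each $z>0$. Since $G$ is bounded and nonincreasing, we also have, for each $\epsilon>0$, large $T$ and all $z>0$,
$$G(zT)/G(T)\le C_\epsilon(1\vee z^{-\theta-\epsilon}).$$
By Fubini's theorem,
$$\psi_T=\int_0^\infty G(T/v)e^{-v}\,dv,\qquad\int_{\{u>v\}}g=G(vT),\qquad\int(u\wedge v)^pg=\int_0^vpz^{p-1}G(zT)\,dz .$$
Dominated convergence proves parts 2 and 3. It applies along any sequence of models from a uniform family, which gives the uniformity. ∎
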